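# On Sobolev's Axioms and a Consistent Prenucleolus for NTU-Games

Claude

*Autonomous unpublished manuscript*

*Abstract:* We carry Sobolev's axiomatic treatment of the prenucleolus over to games with non-transferable utility in which the grand coalition has bounded trade-offs. We consider all reduced games where outsiders are hired at a wage depending continuously and monotonically on the gains of the insiders. There is a non-empty, efficient, symmetric, covariant and consistent solution, single-valued for two players, if and only if a common gain of the insiders is also paid to the outsiders.

For the cheapest such wage rule there is a smallest solution. It consists of the efficient payoffs satisfying Kohlberg's balancedness condition for the equal-gains excess. It equals the per capita prenucleolus when utility is transferable, lies in the core of Scarf-balanced games, and is generically finite, though not always a singleton. When the set of the grand coalition is also smooth and convex, we characterize a scale covariant version which extends the Nash solution.

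*Key Words:* NTU-games, Prenucleolus, Reduced Game Property, Balanced Collections.

## 1 Introduction

The prenucleolus, a variant of the nucleolus of Schmeidler (1969), owes much of its standing to Sobolev (1975). He proved that, with an infinite universe of players, it is the only single-valued solution of games with transferable utility (TU) satisfying anonymity, strategic equivalence and the reduced game property.

For games with non-transferable utility (NTU) the situation is far less satisfactory. Kalai (1975) defined a nucleolus for every excess function in a wide family, and particular excess functions have been proposed by Christensen (1991), Klauke (2002) and Pechersky (2007), among others. Christensen, Lind and Tind (1996) showed that on the games derived from multiple objective linear programs (MOLP) the nucleolus has Sobolev's three properties. They left the generalization of his theorem aside, and they pointed out the weakness of requiring a common unit of measurement.

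There is a well known obstacle to such a generalization. With the reduced game of Davis and Maschler (1965), adapted to NTU-games by Peleg (1985), consistency for pairs alone imposes $n(n-1)/2$ equations on $n-1$ unknowns. The resulting prekernel may be empty, see Moldovanu (1990) and Serrano and Shimomura (1998). Orshan and Zarzuelo (2000) and Orshan, Valenciano and Zarzuelo (2003) obtain existence results by asking only for consistency on average over pairs. The Shapley value does have a fully consistent extension (Hart and Mas-Colell 1989), but we know of no counterpart of Sobolev's theorem for general NTU-games.

The aim of this article is to provide one. Beyond the usual conditions we assume only that the grand coalition has bounded trade-offs. We postulate no excess function, and we let the reduced game be given by an arbitrary *wage rule*, which states what outsiders must be paid as a function of the gains of the insiders. The rule of Davis and Maschler gives them no gain.

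It turns out that the axioms can be met exactly when the wage rule passes a common gain of the insiders on to the outsiders. For the cheapest rule of this kind there is a smallest solution satisfying the axioms, which we call the *balanced prenucleolus*. It is described by the excess used in Christensen et al. (1996), but the balancedness condition of Kohlberg (1971) takes the place of lexicographic minimization. The lexicographic nucleolus is consistent for no wage rule, and neither is any efficient extension of Schmeidler's prenucleolus. For the cheapest rule no solution satisfying the axioms is single-valued throughout, so minimality has to replace Sobolev's uniqueness. If the set of the grand coalition is smooth and convex, the common unit can be dispensed with.

Several ideas are borrowed. The embedding in a game with a transitive symmetry group is Sobolev's, and Lensberg (1988) constructed symmetric payoff sets with a prescribed section. For TU-games, the per capita prenucleolus was axiomatized by Kleppe, Reijnierse and Sudhölter (2016). Our existence theorem is related to the refinements of Scarf's theorem and of the KKMS theorem in Reny and Wooders (1996) and Kannai and Wooders (2000), and its proof uses the familiar exponential smoothing of a maximum. Taking units from the normal of the payoff set goes back to Harsanyi (1963).

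Section 2 fixes the notation, and section 3 finds the condition that a wage rule must satisfy. Existence is proved in section 4. Sections 5 and 6 give examples and properties. The characterization follows in section 7, and its scale covariant version in section 8.

## 2 Concepts from Game Theory

Let $N$ be a set of $n$ players from an infinite universe. A coalition is *proper* if it is neither empty nor equal to $N$. We write $e$ for a vector of ones, $x_S$ for the restriction of $x$ to $S$, and $x(S)=\sum_{i\in S}x_i$. The positive and negative parts of a vector $d$ are $d^+$ and $d^-$, and $\|d\|=\sum_i|d_i|$.

A *characteristic set* for $S$ is a non-empty, closed and comprehensive set $V_S\subset\mathbb R^S$ such that $\{y\in V_S\mid y\ge x\}$ is compact for all $x$. A *game* $V$ on $N$ assigns a characteristic set to every non-empty $S\subseteq N$. The set $V_N$ serves as the payoff set. We assume that it has *bounded trade-offs*, i.e. for some $\delta\in(0,1]$,

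$$y\in V_N,\quad \|d^+\|\le\delta\|d^-\|\quad\Longrightarrow\quad y+d\in V_N .$$

Let $\mathcal G$ be the class of these games. No convexity, smoothness or superadditivity is assumed.

A game is a *TU-game* if every $V_S$ is a half space with normal $e$. Put $v_i=\max V_{\{i\}}$. The *box* with corner $a$ is $\{y\mid y\le a\}$, and $S$ is *inessential* if $V_S$ is the box with corner $v_S$. The *excess* of $S$ is

$$h_S(x)=\max\{t\in\mathbb R\mid x_S+te\in V_S\}. \tag{1}$$

It is non-increasing and satisfies $h_S(x+te)=h_S(x)-t$, so it is Lipschitz. The *lexicographic nucleolus* consists of the payoffs in $V_N$ that minimize the non-increasingly ordered vector of excesses lexicographically. It is a non-empty set of efficient, i.e. Pareto optimal, payoffs (Christensen et al. 1996, Theorem 1).

Call $\Phi:\mathbb R^N\to\mathbb R$ *regular* if there are constants $0<a\le b$ such that

$$a\|d\|\le\Phi(y+d)-\Phi(y)\le b\|d\|\qquad\text{for all } y \text{ and all } d\ge0 .$$

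**Lemma 1:** *If $\Phi$ is regular, then $\{\Phi\le0\}$ is a characteristic set with bounded trade-offs, and its efficient points are the zeros of $\Phi$. Conversely, for $V\in\mathcal G$ the function $F=-h_N$ is regular with $a=\delta/(2n)$ and $b=1$.*

*Proof:* A regular function satisfies $\Phi(y+d)\le\Phi(y)+b\|d^+\|-a\|d^-\|$ for all $d$. This gives continuity and bounded trade-offs with $\delta=a/b$. The rest of the first claim is immediate.

For the converse let $d\ge0$. The upper bound follows from $d\le\|d\|e$. For the lower bound we may translate along $e$ and assume $F(y+d)=0$. Put $t=\delta\|d\|/(2n)$ and $w=te-d$. Then $\|w^+\|\le\delta\|d\|/2$ and $\|w^-\|\ge\|d\|/2$. Hence $y+te\in V_N$, that is $F(y)\le-t$. □

A collection $\mathcal B$ of proper coalitions is *balanced* if

$$y(N)=0,\quad y(S)\ge0\ \ \forall S\in\mathcal B\quad\Longrightarrow\quad y(S)=0\ \ \forall S\in\mathcal B .$$

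By linear programming duality, a non-empty collection is balanced if and only if its members can be given positive integer multiplicities such that all players are covered equally often.

A *solution* $\sigma$ assigns a non-empty set $\sigma(V)\subseteq V_N$ to every game. We use the following axioms.

- *Efficiency:* All payoffs in $\sigma(V)$ are efficient.
- *Strategic equivalence:* $\sigma(aV+b)=a\sigma(V)+b$ for all scalars $a>0$ and all $b\in\mathbb R^N$.
- *Symmetry:* Some payoff in $\sigma(V)$ is fixed by all symmetries of $V$, i.e. by all permutations of $N$ that leave $V$ unchanged.

A single-valued anonymous solution is symmetric, so the last axiom weakens two of Sobolev's.

A solution is *standard* if in every two-person TU-game it consists of the efficient payoff with $v_i-x_i=v_j-x_j$. Such a game is a translate of a symmetric one. Hence a solution satisfying the three axioms is standard if it is single-valued for two players.

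## 3 Reduced Games Defined by Wage Rules

A *wage rule* $\omega$ specifies a continuous non-decreasing map $\omega_{S,Q}:\mathbb R^S\to\mathbb R^Q$ for every pair of disjoint, non-empty, finite sets of players. If the insiders $S$ want to gain $d$ with the help of the outsiders $Q$, then they must let $Q$ gain $\omega_{S,Q}(d)$. Gains may be negative, and the rule may depend on the names of the players.

Let $x$ be efficient and let $T$ be proper. The *reduced game* $V^{T,x}$ on $T$ is given by

$$V^{T,x}_T=\{y\mid (y,x_{N\setminus T})\in V_N\}$$

and, for proper coalitions $S$ of $T$, by

$$V^{T,x}_S=\bigcup_{Q\subseteq N\setminus T}\{y\mid (y,\ x_Q+\omega_{S,Q}(y-x_S))\in V_{S\cup Q}\}, \tag{2}$$

where $Q=\emptyset$ gives $V_S$.

We call the set indexed by $Q$ the *contribution* of $S\cup Q$. It lies in the projection of $V_{S\cup Q}$ on $\mathbb R^S$. It is closed and comprehensive, and its part above any point is compact, because $\omega$ is continuous and non-decreasing. Thus $V^{T,x}\in\mathcal G$.

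An efficient solution has the *reduced game property* for $\omega$ if $x\in\sigma(V)$ implies $x_T\in\sigma(V^{T,x})$ for all proper $T$.

The rule $\omega=0$ gives the Davis–Maschler reduction. If the sets of the proper coalitions come from a MOLP, then $V_S$ is the projection of $V_{S\cup Q}$. Every wage rule then leaves $V_S$ unchanged, as in the reduced game of Christensen et al. (1996).

A wage rule is *fair* if $\omega_{S,Q}(te)=te$ for all $S$, $Q$ and $t$. One fair rule pays each outsider the average gain of the insiders. It maps TU-games to TU-games. By monotonicity the cheapest fair rule is the *minimum rule*

$$\omega_{S,Q}(d)=\Big(\min_{i\in S}d_i\Big)e .$$

**Lemma 2:** *If $\omega$ is fair, then the excess at $x_T$ of a proper coalition $S$ in $V^{T,x}$ equals $\max_{Q\subseteq N\setminus T}h_{S\cup Q}(x)$.*

*Proof:* The point $x_S+te$ belongs to the contribution of $S\cup Q$ if and only if $x_{S\cup Q}+te\in V_{S\cup Q}$. □

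The next theorem shows that fairness, and with it the excess (1), is forced on us.

**Theorem 3:** *If an efficient standard solution on $\mathcal G$ has the reduced game property for $\omega$, then $\omega$ is fair.*

*Proof:* Let $\sigma$ be such a solution, and fix a set $R$ of $r\ge2$ players. For $\emptyset\ne S\subsetneq R$ and $a\in\mathbb R^R$ put

$$a^S(t)=(te,\ \omega_{S,R\setminus S}(te))\in\mathbb R^R,\qquad \varphi_S(a)=\sup\{t\mid a^S(t)\le a\}.$$

The supremum is attained unless it is $-\infty$. We must prove $a^S(t)=te$.

Take $k\notin R$ and real numbers $K$ and $c$. Define a game on $N=R\cup\{k\}$ as follows. Let $V_N=\{y\mid y(N)\le0\}$, $v_k=c$, and $v_i=-K$ for $i\in R$. Let $V_R$ be the box with corner $a$, and let all other proper coalitions be inessential. Choose $x\in\sigma(V)$. All two-person reduced games are TU-games.

In the reduced game on $\{i,j\}\subseteq R$ both players have worth $-K$. Hence $x_R=\xi e$ and $x_k=-r\xi$ for some $\xi$. The reduced game on $\{i,k\}$ then gives

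$$\max\{-K-\xi,\ \varphi_{\{i\}}(a-\xi e)\}=c+r\xi\qquad\forall i\in R. \tag{3}$$

The left side is non-increasing in $\xi$, and the right side is strictly increasing. So if we choose $c=\max\{-K,\varphi_{\{i\}}(a)\}$ for one player $i$, then $\xi=0$. Equation (3) for another player $j$ now reads $\max\{-K,\varphi_{\{j\}}(a)\}=c$. As $K$ is arbitrary, $\varphi_{\{i\}}(a)=\varphi_{\{j\}}(a)$ for all $a$.

For $a=a^{\{i\}}(t)$ the common value is $t$, whence $a^{\{j\}}(t)\le a^{\{i\}}(t)$. Interchanging $i$ and $j$ gives equality. The $j$th coordinate of $a^{\{j\}}(t)$ is $t$, so $a^{\{i\}}(t)=te$. Since $R$ was arbitrary, fairness holds whenever there is a single insider.

Next let $|S|\ge2$. Choose $c=\min_ia_i$ and $-K<c$, so that $x=0$ by the above. Reduce first to $S\cup\{k\}$. There the set of $S$ is the union of the box with corner $-Ke$ and $\{d\mid(d,\omega_{S,R\setminus S}(d))\le a\}$. The other proper coalitions keep their sets.

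Reduce this game further to $\{i,k\}$, where $i\in S$. By the single insider case, player $i$ gets the worth $\max\{-K,\varphi_S(a)\}$. Since $\sigma$ is standard, this worth equals $c$. Therefore $\varphi_S(a)=\min_ia_i$ for all $a$. Taking $a=te$ gives $a^S(t)\le te$, and taking $a=a^S(t)$ gives $a^S(t)\ge te$. □

## 4 Existence of the Balanced Prenucleolus

For an efficient payoff $x$ and $\alpha\in\mathbb R$ let

$$\mathcal D_\alpha(x)=\{S\text{ proper}\mid h_S(x)\ge\alpha\}.$$

The *balanced prenucleolus* $B(V)$ is the set of efficient $x$ such that $\mathcal D_\alpha(x)$ is balanced for every $\alpha$.

With section 8 in mind we prove existence in a more general form. A *system of units* for $V$ is a continuous map $u$ from the efficient payoffs to some cube $[1,\kappa]^N$ that commutes with the symmetries of $V$. Put

$$h^u_S(x)=\max\{t\mid x_S+tu_S(x)\in V_S\}.$$

This function is continuous, since smaller values of $t$ give interior points of $V_S$ and larger values give points in its open complement. Define $\mathcal D^u_\alpha(x)$ and $B^u(V)$ with $h^u$ in place of $h$. The case $n=1$ is trivial, so let $n\ge2$, and write $\tau(x)=\max_ih^u_{\{i\}}(x)$.

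**Lemma 4:** *Let $E$ be the set of efficient $x$ for which some player $j$ with $x_j=\max_ix_i$ belongs to a proper coalition $S$ with $h^u_S(x)\ge\tau(x)-1$. Then $E$ is bounded and contains $B^u(V)$.*

*Proof:* Let $x\in E$ and $c=h_N(0)$. Both $x$ and $ce$ are efficient, so $\min_ix_i\le c\le x_j$. The first inequality bounds $\tau(x)$ from below.

By definition $x+\tau(x)u(x)\ge v$. So the vector $w=x+(\tau(x)-1)u(x)$ satisfies $w\ge v-\kappa e$ and $w_S\in V_S$. By compactness $w_j$ is bounded above, uniformly in $x$. The lower bound on $\tau(x)$ now bounds $x_j$ from above, and $x_j\ge c$ bounds $\tau(x)$ from above. Finally, $x\ge v-\tau(x)u(x)$ bounds $x$ from below.

If $x\in B^u(V)$, then the proper coalitions of largest excess form a non-empty balanced collection. It covers $N$, so $x\in E$. □

**Theorem 5:** *For every $V\in\mathcal G$ and every system of units $u$, the set $B^u(V)$ contains a payoff fixed by all symmetries of $V$.*

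*Proof:* Choose $C>0$ such that $\max_ix_i-\min_ix_i<C$ on $E$. Let $Y$ be the compact convex set of points in $[0,C]^N$ fixed by all symmetries. For $y\in Y$ the payoff $x(y)=y+h_N(y)e$ is efficient and fixed by all symmetries. For $\beta\ge n$ put

$$p_i(y)=\sum_{S\text{ proper},\ i\in S}\exp\big(\beta h^u_S(x(y))\big),$$

and let $\bar p(y)$ be the average of these $n$ numbers. Map $y$ to $y+p(y)-\bar p(y)e$, with every coordinate truncated to $[0,C]$. This is a continuous map of $Y$ into itself. By Brouwer's theorem it has a fixed point $y$. Write $x^\beta=x(y)$.

Suppose that the numbers $p_i(y)$ are not all equal. Let $p_j$ be the largest and $p_i$ the smallest. Since $y$ is fixed, $y_j=C$ and $y_i=0$. Moreover $p_j\ge\exp(\beta\tau(x^\beta))$, and $p_j$ has fewer than $2^n$ terms. Thus some proper $S\ni j$ has $h^u_S(x^\beta)\ge\tau(x^\beta)-1$. It follows that $x^\beta\in E$, which contradicts $x^\beta_j-x^\beta_i=C$.

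So all $p_i(y)$ are equal. For every $d$ with $d(N)=0$ we obtain

$$\sum_{S\text{ proper}}\exp\big(\beta h^u_S(x^\beta)\big)\,d(S)=\sum_{i\in N}p_i(y)d_i=0. \tag{4}$$

Let $\beta\to\infty$ along a sequence for which $x^\beta$ converges. The limit $x$ is efficient and fixed by all symmetries.

Suppose that $d(N)=0$, that $d(S)\ge0$ on $\mathcal D^u_\alpha(x)$, and that $d(S_0)>0$ for some $S_0\in\mathcal D^u_\alpha(x)$. Divide (4) by $\exp(\beta h^u_{S_0}(x^\beta))$. The terms from $\mathcal D^u_\alpha(x)$ add up to at least $d(S_0)$. Every other term tends to zero, because $h^u_S(x)<\alpha\le h^u_{S_0}(x)$. This contradiction shows that $x\in B^u(V)$. □

## 5 Examples

We first identify $B$ on two classes where it is a singleton.

**Lemma 6:** *Let $V\in\mathcal G$.*

1. *If $V$ is a TU-game, then $B(V)$ consists of the per capita prenucleolus.*
2. *If $h_S\le h_{\{i\}}$ for all proper $S$ and all $i\in S$, then $B(V)$ consists of the efficient payoff with equal losses $v_i-x_i$.*

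*Proof:* In a TU-game, (1) is the ordinary excess divided by $|S|$. Let $x\in B(V)$, and let $x+d$ be another efficient payoff. Let $\alpha$ be the largest excess at $x$ among the coalitions with $d(S)\ne0$. Since $\mathcal D_\alpha(x)$ is balanced, some $S$ with $h_S(x)=\alpha$ has $d(S)<0$, and then $h_S(x+d)>\alpha$. Coalitions with $d(S)=0$ have the same excess at both payoffs. Hence $x$ is the unique lexicographic minimizer.

In the second case, let $x\in B(V)$. The proper coalitions of largest excess cover $N$, so all singletons are among them. The losses are therefore equal. Only one efficient payoff has this property, and $B(V)\neq\emptyset$ by Theorem 5. □

Part 2 covers all two-person games. By Lemma 2 of Christensen et al. (1996) it also applies when the sets of the proper coalitions come from a MOLP. Suppose that the payoff polytope $X$ of such a program has an efficient point with equal losses. This point is their nucleolus, and it maximizes a strictly positive linear function on $X$. It is therefore also the balanced prenucleolus for $V_N=X+\{d\mid\|d^+\|\le\delta\|d^-\|\}$ when $\delta$ is small.

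**Example A.** Let $N=\{1,2,3\}$, $V_N=\{y\mid y(N)\le-6\}$ and $v=(0,-10,-10)$. Let $V_S=\{y\mid y(S)\le-20\}$ for $S=\{1,2\}$ and $S=\{1,3\}$. Denote by $s_{ij}(x)$ the largest excess of a coalition containing $i$ but not $j$. By Theorem 3 and Lemma 2, an efficient standard solution with the reduced game property for some wage rule can only choose payoffs with $s_{ij}=s_{ji}$.

First take $V_{\{2,3\}}=\{y\mid y_2+y_3\le0\}$. Schmeidler's prenucleolus is $(-3,-\tfrac32,-\tfrac32)$, where $s_{12}=3$ and $s_{21}=\tfrac32$. So no efficient extension of it to $\mathcal G$ has the reduced game property for any wage rule.

Next take $V_{\{2,3\}}=\{y\mid 2y_2+y_3\le0\}$. At an efficient payoff, $s_{23}=s_{32}$ forces $x_2=x_3=\xi$. The largest excess is then at least $\max\{6+2\xi,-\xi\}\ge2$. But at $(-1,2,-7)$ no excess is above $1$. So the lexicographic nucleolus, which is efficient and standard, also fails the reduced game property for every wage rule.

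**Example B.** Let $N=\{1,2,3,4\}$, $V_N=\{y\mid y(N)\le0\}$ and $z=(1,1,-1,-1)$. In each triple $S$ let $k$ be the player whose $z$-coordinate differs from the other two, and put $V_S=\{y\mid y(S)+y_k\le0\}$. Let the smaller coalitions be inessential with $v=-10e$.

At $tz$, $0\le t\le1$, the triples have excess zero and the smaller coalitions have negative excess. Any collection containing all four triples is balanced. Thus $B(V)$ contains a segment.

## 6 Properties of the Balanced Prenucleolus

### 6.1 The Reduced Game Property

Efficiency, anonymity and strategic equivalence of $B$ are clear from the definition. Non-emptiness and symmetry are given by Theorem 5.

**Theorem 7:** *The solution $B$ on $\mathcal G$ has the reduced game property for every fair wage rule.*

*Proof:* Let $x\in B(V)$. Clearly $x_T$ is efficient in $V^{T,x}$. By Lemma 2, the collection $\mathcal D'$ at level $\alpha$ in the reduced game consists of the traces $R\cap T$, $R\in\mathcal D_\alpha(x)$, other than $\emptyset$ and $T$.

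Let $y\in\mathbb R^T$ satisfy $y(T)=0$ and $y(S)\ge0$ on $\mathcal D'$, and extend $y$ by zeros. Then $y(R)\ge0$ on $\mathcal D_\alpha(x)$, so all these numbers vanish. Hence $\mathcal D'$ is balanced. □

### 6.2 The Core

The *core* consists of the efficient payoffs that no coalition can improve upon for all its members. Following Scarf (1967), call $V$ *Scarf-balanced* if $y\in V_N$ whenever $y_S\in V_S$ for all $S$ in some non-empty balanced collection.

**Theorem 8:** *If $V\in\mathcal G$ is Scarf-balanced, then $B^u(V)$ lies in the core for every system of units $u$.*

*Proof:* Let $\alpha$ be the largest excess $h^u_S(x)$ of a proper coalition at $x\in B^u(V)$. Applying the hypothesis to $\mathcal D^u_\alpha(x)$ gives $x+\alpha u(x)\in V_N$. Efficiency yields $\alpha\le0$. □

### 6.3 Finiteness

The segment in Example B is exceptional. Let $n\geq2$ and $m=2^n-2$. For $t\in\mathbb R^m$ let $V^t$ arise from $V$ by replacing $V_S$ with $V_S+t_Se$ for each proper $S$.

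**Theorem 9:** *For every $V\in\mathcal G$ the set $B(V^t)$ is finite for Lebesgue almost all $t$.*

*Proof:* Let $\mathcal K$ be the set of $k\in\mathbb R^m$ such that $\{S\mid k_S\ge\alpha\}$ is balanced for all $\alpha$. Membership depends only on the ordering of the coordinates, so $\mathcal K$ is a finite union of convex cones. Let $H=\{y\mid y(N)=0\}$.

For $(k,y)\in\mathcal K\times H$, the payoff $y$ is the balanced prenucleolus of the TU-game with worths $|S|k_S+y(S)$ and grand worth $0$. By Lemma 6 these $m$ worths determine $(k,y)$. They depend linearly on $(k,y)$, so $\mathcal K\times H$ is a finite union of convex sets of dimension at most $m$.

Now $x=y+h_N(y)e$ belongs to $B(V^t)$ if and only if $t=(k_S-h_S(x))_S$ for some $k\in\mathcal K$. The right side is a Lipschitz function of $(k,y)$. By the area formula (Evans and Gariepy 1992, section 3.3), a Lipschitz map from a bounded subset of $\mathbb R^m$ to $\mathbb R^m$ has finite fibres over almost all points. So for almost all $t$ the fibre over $t$ meets every bounded set in finitely many points. By Lemma 4, applied to $V^t$, this fibre is bounded. □

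## 7 A Characterization of the Balanced Prenucleolus

We shall obtain every payoff in $B(V)$ from the equal split of a game in which all players are alike. Sobolev's construction only has to reproduce numbers, whereas ours has to reproduce whole sets. This requires control of the way in which the copies of $N$ overlap.

**Lemma 10:** *Let $n\ge2$, and for each proper $S$ let $\mathcal B_S$ be a balanced collection containing $S$. Then $N$ can be identified with a subset $\{g_i\mid i\in N\}$ of a finite group $G$, with identity $1$, and there are sets $R_S\subset G$ with $|R_S|>n$, such that:*

1. *$|gN\cap N|\le1$ for $g\ne1$.*
2. *$R_S\cap N=S$, and $gR_S\cap N\in\mathcal B_S\cup\{N\}$ for all $g$.*
3. *If $g\ne1$ and $gS\cap N\ne\emptyset$, then $gR_S\cap N=N$.*

*Proof:* Fix $S$. Make a list $L_S$ of the members of $\mathcal B_S$ with balancing multiplicities, followed by further entries $l_j$, $j\in N$, each a copy of $N$. Write $P(l)$ for the coalition at entry $l$, and choose an entry $o$ with $P(o)=S$. The sets $L^i=\{l\mid i\in P(l)\}$ have a common size $r\ge n$. Choose a set $C$ of $r$ entries, and distinct entries $c_j\in C$, $j\in N$.

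For each $i$ choose a permutation $\pi_i^S$ of the entries such that

$$\pi_i^S(C)=L^i,\qquad \pi_i^S(c_j)=l_j\ \text{ for } j\ne i,\qquad \pi_i^S(c_i)=o\ \text{ if } i\in S .$$

This is possible, because the prescribed images are distinct elements of $L^i$.

Let $G$ be the direct product of $(\mathbb Z/3\mathbb Z)^N$ and the permutation groups of all the lists $L_S$. Let $g_i$ have as components the $i$th unit vector and the permutations $\pi_i^S$. If $g\ne1$ and $gg_j=g_i$, then $i\ne j$, and the first component of $g$ determines $i$ and $j$. This proves 1.

Let $G$ act on $L_S$ through the corresponding component, and put $R_S=\{g\mid g^{-1}(o)\in C\}$. Then

$$g_i\in gR_S\iff g_i^{-1}g(o)\in C\iff g(o)\in L^i .$$

Hence $gR_S\cap N=P(g(o))$, which proves 2. Membership in $R_S$ does not depend on the first component, so $|R_S|\ge3^n>n$. Finally, if $g\ne1$ and $gg_j=g_i$ with $j\in S$, then $g(o)=g_i(c_j)=l_j$. This proves 3. □

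The following is our main result.

**Theorem 11:**

1. *Let $\omega$ be a wage rule. There is a solution on $\mathcal G$ that is single-valued for two players and satisfies efficiency, symmetry, strategic equivalence and the reduced game property for $\omega$, if and only if $\omega$ is fair. In that case $B$ is such a solution.*
2. *Let $\sigma$ be a solution on $\mathcal G$ satisfying efficiency, symmetry, strategic equivalence and the reduced game property for the minimum rule. Then $B(V)\subseteq\sigma(V)$ for all $V\in\mathcal G$. Thus $B$ is the smallest solution with these four properties, and no such solution is single-valued on all of $\mathcal G$.*

*Proof:* Part 1 follows from Theorems 3, 5 and 7 and Lemma 6. The last sentence of part 2 follows from the inclusion, part 1 and Example B.

To prove the inclusion, let $x\in B(V)$ and $n\ge2$. By strategic equivalence we may assume $x=0$. Apply Lemma 10 with $\mathcal B_S=\mathcal D_{h_S(0)}(0)$, and regard the elements of $G\setminus N$ as new players.

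We construct a game $W\in\mathcal G$ on $G$ such that all left translations are symmetries of $W$, the payoff $0$ is efficient, and $W^{N,0}=V$. This suffices. Indeed, $0$ is then the only efficient payoff fixed by the symmetries. So $0\in\sigma(W)$, and the reduced game property gives $0\in\sigma(V)$.

*The grand coalition.* Let $F=-h_N$ and $c=\delta/(2n)$. Since $F(0)=0$, Lemma 1 gives

$$c\|y^+\|-\|y^-\|\le F(y)\le\|y^+\|-c\|y^-\| . \tag{5}$$

Put $\psi(t)=c^{-2}t^+-c^2t^-$, and for $z\in\mathbb R^G$ define

$$\Phi_g(z)=F\big((z_{gg_i})_{i\in N}\big)+\sum_{k\notin gN}\psi(z_k),\qquad \Phi=\min_{g\in G}\Phi_g,\qquad W_G=\{\Phi\le0\}.$$

Each $\Phi_g$ is regular, hence so is $\Phi$. Left translations permute the functions $\Phi_g$, and $\Phi(0)=0$. By Lemma 1, $W_G$ is an invariant characteristic set with bounded trade-offs in which $0$ is efficient.

For $y\in\mathbb R^N$ we have $\Phi_1(y,0)=F(y)$. Suppose that $\Phi_g(y,0)\le0$ for some $g\ne1$. By Lemma 10 at most one coordinate of $y$ enters the first term of $\Phi_g$. Call its value $s$, with $s=0$ if there is none. Let $p$ and $q$ be the sums of the positive and negative parts of the other coordinates. By (5),

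$$cs^++c^{-2}p\le s^-+c^2q .$$

If $s\ge0$, this gives $s+p\le cq$. If $s<0$, it gives $p\le c(s^-+q)$. In both cases $\|y^+\|\le c\|y^-\|$, so $F(y)\le0$ by (5). Thus $W^{N,0}_N=V_N$.

*The proper coalitions.* For each proper coalition $S$ of $N$ put

$$A_S=\{y\in\mathbb R^{R_S}\mid y_S\vee\mu(y)e\in V_S\},\qquad \mu(y)=\max_{k\in R_S\setminus S}y_k , \tag{6}$$

where $\vee$ is the coordinatewise maximum. This set is non-empty, closed and comprehensive. On its part above a given point, $y_S\vee\mu(y)e$ is bounded below and lies in $V_S$, so all coordinates are bounded. Hence $A_S$ is a characteristic set. By comprehensiveness of $V_S$,

$$\mu(y)\le h_S(0)\qquad\forall y\in A_S. \tag{7}$$

Choose $K>0$ with $-K\le h_S(0)$ for all $S$. Let $gA_S\subset\mathbb R^{gR_S}$ be the copy of $A_S$ obtained by renaming each player $k$ as $gk$. For a proper coalition $R$ of $G$, let $W_R$ be the union of the box with corner $-Ke$ and all sets $gA_S$ with $gR_S=R$. This defines a game $W\in\mathcal G$ that is invariant under left translations.

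It remains to compute $W^{N,0}_{S'}$ for a proper coalition $S'$ of $N$. By (2) it is the union of the contributions of the pieces of $W_R$, taken over all $R$ with $R\cap N=S'$. There are three kinds of pieces.

- A box contributes a subset of $V_{S'}$, by the choice of $K$.
- A piece $gA_S$ with $g=1$ has $S=S'$, and this piece does occur. Under the minimum rule it contributes $\{d\mid d\vee(\min_id_i)e\in V_{S'}\}=V_{S'}$.
- For a piece $gA_S$ with $g\ne1$ we have $gR_S\cap N=S'\ne N$. Lemma 10 gives $S'\cap gS=\emptyset$ and $S'\in\mathcal B_S$. By (7), every $y\in gA_S$ satisfies $y_{S'}\le h_S(0)e\le h_{S'}(0)e$. So the contribution lies in $V_{S'}$.

Hence $W^{N,0}_{S'}=V_{S'}$, and $W^{N,0}=V$. □

The axioms in part 2 mention neither excesses nor balanced collections. The proof also gives a description of $B$ without them. Up to translation, the balanced payoffs are exactly those obtained by reducing, under the minimum rule, the equal split of a game with a transitive symmetry group.

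## 8 Games without a Common Unit

Let $\mathcal G^*$ consist of the games in $\mathcal G$ for which $V_N$ is convex and has a unique supporting hyperplane at each efficient $x$. Let $\lambda(x)$ be its normal, with coordinate sum $1$. The map $\lambda$ is continuous, and bounded trade-offs give $\lambda_i\ge\delta/n$. Hence $u_i=1/\lambda_i$ is a system of units. We write $B^*$ for the corresponding $B^u$.

On $\mathcal G^*$ we apply the minimum rule in these units. Thus in (2) an outsider $k$ gains $\min_{i\in S}\lambda_i(x)d_i/\lambda_k(x)$ when the insiders gain $d$. The reduced game belongs to $\mathcal G^*$, and its normal at $x_T$ is proportional to $\lambda_T(x)$.

*Scale covariance* is strategic equivalence with a separate positive factor for each player. The *Nash condition* requires that in two-person games every $x\in\sigma(V)$ satisfies

$$\lambda_i(x)(x_i-v_i)=\lambda_j(x)(x_j-v_j).$$

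We use the following standard fact. Let $b$ be interior to $V_N$, let $y$ be efficient, and let $\lambda_i(y)(y_i-b_i)$ be independent of $i$. Then the common value is positive, and $y$ satisfies the first order condition for maximizing the strictly concave function $\sum_i\log(y_i-b_i)$ on $V_N$. So there is only one such $y$, the *Nash solution* of $(V_N,b)$.

**Theorem 12:** *On $\mathcal G^*$, $B^*$ is the smallest solution satisfying efficiency, symmetry, scale covariance, the Nash condition and the reduced game property just described. It is the per capita prenucleolus on TU-games, and it lies in the core of Scarf-balanced games. It is the Nash solution of $(V_N,v)$ when all proper coalitions are inessential and $v$ is interior to $V_N$.*

*Proof:* Non-emptiness and symmetry follow from Theorem 5. A change of scales multiplies all excesses $h^u_S$ at a given payoff by one positive factor, so $B^*$ is scale covariant. Given $x$, choose scales in which $\lambda(x)$ is proportional to $e$. Then $x\in B^*(V)$ if and only if $x\in B(V)$, and the reduction at $x$ is that of the minimum rule. The remaining properties of $B^*$ now follow from Lemma 6 and Theorems 7 and 8.

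Let $\sigma$ satisfy the axioms, and let $x\in B^*(V)$ with $n\ge2$. We may assume that $x=0$ and that $\lambda(0)$ is proportional to $e$. Take $G$, $R_S$, $F$ and $K$ as in the proof of Theorem 11.

This time the player set is $M=G\times N$, with $N$ identified with $\{1\}\times N$. The group acts by left translation on the first factor. Call $gg_i$ the *site* of player $(g,i)$, and let $\hat R_S$ be the set of players with site in $R_S$.

Define the sets of the proper coalitions of a game $W$ on $M$ as before, using (6) with $\hat R_S$ in place of $R_S$. The trace of $g\hat R_S$ on $N$ is $\{i\mid g_i\in gR_S\}$, as before. For $g\ne1$ the set $gS=\{g\}\times S$ misses $N$. So the three cases above again give $W^{N,0}_{S'}=V_{S'}$ under the minimum rule. Put

$$W_M=\Big\{z\ \Big|\ \sum_{g\in G}F\big(z_{\{g\}\times N}\big)\le0\Big\}.$$

The function $F$ is regular and convex. Its only subgradient at $y$ is $\lambda(y+h_N(y)e)$, so it is differentiable. Thus $W\in\mathcal G^*$, the normal of $W_M$ at $0$ is proportional to $e$, and $W^{N,0}=V$.

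By symmetry there is $z\in\sigma(W)$ such that $z_{(g,i)}=y_i$ does not depend on $g$. Efficiency gives $F(y)=0$. For $i\ne j$ consider the players $(g_i^{-1},i)$ and $(g_j^{-1},j)$. They have the same site, so a coalition containing just one of them has only its box. In their two-person reduced game both therefore have worth $-K$, and the Nash condition gives

$$\lambda_i(y)(y_i+K)=\lambda_j(y)(y_j+K).$$

So $y$ is the Nash solution of $(V_N,-Ke)$. The payoff $0$ satisfies the same equations, whence $y=0$. Thus $0\in\sigma(W)$, and the reduced game property gives $0\in\sigma(V)$. □

## 9 Concluding Remarks

For TU-games the prenucleolus can be described either by lexicographic minimization or by balanced collections. For NTU-games the two descriptions differ, and it is the second that agrees with Sobolev's axioms. It yields a solution that is non-empty on all of $\mathcal G$ and consistent for all subsets of the players. On $\mathcal G^*$ it can be made independent of the units of measurement.

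The results have limits. Like the prenucleolus, $B$ imposes no individual rationality constraints. Bounded trade-offs exclude compact payoff sets, so the nucleolus of a MOLP has been recovered only in the case described in section 5. Theorem 3 does not cover wages that depend on the characteristic sets or on the solution itself. Finally, $B$ is consistent for every fair rule, but minimality has been proved for the minimum rule only. We do not know whether it holds for the rule that pays the average gain.
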